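# Expectation Propagation for Probit Classification Can Oscillate under Every Damping Schedule and Update Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation propagation (EP) is a standard inference method for probit regression and Gaussian process classification. It has been conjectured to converge whenever the likelihood is log-concave, and oscillations are usually treated by damping the updates or changing their order. We show that the conjecture fails for the probit likelihood and that neither remedy restores it. We construct one data set, with a centered Gaussian prior, on which EP from the usual initialization stays bounded away from all of its fixed points. The step size and the order may be chosen anew in every sweep, even adaptively, so the result covers sequential, parallel, minibatch and randomly reshuffled EP, damped or undamped. If the step sizes are not summable, the predicted probability of a fixed test label rises above 0.99 and falls below 0.01 infinitely often.

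## 1 Introduction

We study expectation propagation (EP) [1, 2] applied to the posterior distribution

$$
\pi(\theta)\ \propto\ e^{-\|\theta\|^2/2}\prod_{i=1}^m\Phi(\langle x_i,\theta\rangle),\qquad \theta\in\mathbb R^d, \tag{1}
$$

where $\Phi$ is the standard normal distribution function and each binary label has been absorbed into the sign of $x_i$. This is Bayesian probit regression. It is also zero-mean Gaussian process classification with kernel matrix $(\langle x_i,x_{i'}\rangle)$. EP replaces each log-likelihood by a quadratic and repeatedly refits these quadratics. Its accuracy on (1) is well documented [3].

Much less is known about whether the iteration converges. Rasmussen and Williams, in their treatment of this model, record a conjecture of Csató that log-concavity of the likelihood guarantees convergence [4, Sec. 3.6]. Implementations often add damping [5, 6], reshuffle the data, or update all factors in parallel [7]. Seeger and Nickisch [9] note the absence of a convergence proof for both sequential and parallel EP. The double-loop methods of [6, 8, 9] obtain guarantees by changing the algorithm.

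On the negative side, Dehaene and Barthelmé [10] show that undamped parallel EP approaches Newton's method in the large-data limit and can diverge from a poor initialization. Difficulties that survive damping have been reported for the Student-$t$ likelihood [11], which is not log-concave. Watanabe [12] gives a Gaussian model on which belief propagation is linearly unstable for every constant damping. That result concerns a factorized approximation, and full-covariance EP is exact on Gaussian models. These results leave open whether suitable damping and ordering always make EP converge on (1).

This paper answers the question negatively, with a single data set for all step sizes and orders. The construction exploits outdated curvature. Pairs of opposing observations form a stiff constraint whose curvature EP acquires only gradually. A duplicated observation forms a constraint whose curvature EP acquires at once and forgets slowly. (The sensitivity of EP's accuracy to repeated constraints was observed in [13].) We combine the two effects into an oscillator. Table 1 compares the result with earlier work.

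| | Algorithm | Model | Conclusion |
|---|---|---|---|
| [8, 9] | double loop | energy bounded below | converges to a stationary point |
| [10] | undamped parallel EP | large-data limit | can diverge from a poor start |
| [12] | belief propagation, constant damping | Gaussian | can be linearly unstable |
| Theorem 1 | EP, any step sizes and orders | probit, usual start | can avoid every fixed point forever |

**Table 1.** Convergence results for EP and related methods.

### 1.1 Notations and Preliminaries

We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. The expression $a=b\pm e$ means $|a-b|\le e$. Define

$$
R(z)=\Phi'(z)/\Phi(z),\qquad w(z)=R(z)\,(z+R(z)).
$$

The function $w$ decreases from $1$ to $0$ [14], and $w(0)=2/\pi$.

## 2 The Damped EP Method

It is convenient to write the $i$th factor of (1) as $\Phi(\sqrt{L_i}\,u_i)$, where $u_i$ is a nonzero linear form in $\theta$ and $L_i>0$. EP replaces this factor by a *site* $\exp(\nu_iu_i-\tau_iu_i^2/2)$, and we call $\tau_i$ the site's *precision*. The normalized product of the prior and all sites is the Gaussian approximation $q$. Rescaling $u_i$ rescales $(\nu_i,\tau_i)$ linearly and does not affect the algorithm.

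The *cavity* of site $i$ is the law $\mathcal N(\mu,v)$ of $u_i$ when that site is removed. EP proposes the site whose product with the cavity has the same mean and variance as the product of the cavity with the true factor. With $z=\mu/\sqrt{v+1/L_i}$, this *proposal* is [4, Sec. 3.6]

$$
\hat\tau=\frac{w(z)}{1/L_i+(1-w(z))v},\qquad
\hat\nu=\frac{\sqrt{v+1/L_i}\,\big(R(z)+zw(z)\big)}{1/L_i+(1-w(z))v}. \tag{2}
$$

**Algorithm 1 (Damped EP).**

1. Set $(\nu_i,\tau_i)=(0,0)$ for all $i$.
2. For each sweep $n=1,2,\dots$, choose a step size $\alpha_n\in(0,1]$ and an ordered partition of the sites into blocks.
3. For each block in turn, compute its proposals from the current $q$, and then set $(\nu_i,\tau_i)\leftarrow(1-\alpha_n)(\nu_i,\tau_i)+\alpha_n(\hat\nu_i,\hat\tau_i)$ for every $i$ in the block.

Singleton blocks give sequential EP, a single block gives parallel EP, and $\alpha_n=1$ means no damping. A *schedule* is any sequence of step sizes and ordered partitions. The *weight* of a set of sweeps is the sum of their step sizes.

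**Lemma 1.** *There is a universal constant $C_0\ge1$ such that $z^2(1-w(z))\le C_0$ for $z\le0$, and every proposal satisfies*

$$
0<\hat\tau\le L_i,\qquad 0\le\hat\nu\le\sqrt{C_0\hat\tau},\qquad
\hat\tau\le C_0\Big(\frac1v+\frac{\mu_-^2}{v^2}\Big),\qquad
\hat\tau\le\frac{C_0}{\mu^2}\ \text{ if }\mu>0 .
$$

We call site values *admissible* if $0\le\tau_i\le L_i$ and $0\le\nu_i\le\sqrt{C_0\tau_i}$ for all $i$. The admissible set is compact and convex, so Algorithm 1 never leaves it. By Brouwer's theorem it contains a *fixed point*, at which every site equals its proposal.

## 3 Non-convergence Analysis

For a test input $x_*$, the prediction of EP is $\mathbb E_q\,\Phi(\langle x_*,\theta\rangle)$. Our result is the following.

**Theorem 1.** *There exist data $x_1,\dots,x_m$, a test input $x_*$ and constants $P,\Delta>0$ such that Algorithm 1 has the following properties under every schedule.*

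*(a) Every run of consecutive sweeps of weight at least $P$ contains a sweep that starts with prediction above $0.99$ and a sweep that starts with prediction below $0.01$.*

*(b) At the end of every sweep, the vector of site parameters is at distance at least $\Delta$ from every fixed point.*

The data are fixed before the schedule is chosen. The theorem therefore applies to every realization of a random order, to diminishing step sizes, and to step sizes chosen by line search. If $\sum_n\alpha_n=\infty$, the iterates do not converge. If $\sum_n\alpha_n<\infty$, their limit is not a fixed point. Undamped sequential EP is a special case, so the conjecture recorded in [4] is false.

### 3.1 Construction of the Data Set

We choose $K,\ c,\ 1/\varepsilon,\ N,\ N_0,\ M$ in this order, each a sufficiently large integer given the previous ones. Put

$$
\eta=K^{-3},\qquad L=4000Kc/\varepsilon,\qquad \ell=1/(100C_0),\qquad N_1=N_2=N,
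$$

and require each $\varepsilon N_j$ to be an integer.

The model has three *units*, $j=0,1,2$. Under the prior, the following variables are independent:

$$
\chi_i\sim\mathcal N(0,1)\ \ (i\le M),\quad
\xi_{jl}\sim\mathcal N(0,1)\ \ (l\le\varepsilon N_j),\quad
s_j\sim\mathcal N\big(0,\tfrac1{cN_j}\big),\quad
y_j-I_j\sim\mathcal N\big(0,\tfrac1{N_j}\big).
$$

Here $\zeta=\frac{\sqrt\pi}{M}\sum_i\chi_i$ and

$$
I_0=-3K\zeta,\qquad I_1=K(4s_0+4s_2-3\zeta),\qquad I_2=K(4s_1-3\zeta).
$$

After rescaling, these independent variables are the coordinates of $\theta$. Unit $j$ drives unit $j^+$, where $0^+=1$, $1^+=2$ and $2^+=1$. Put $g_j=y_j+s_j-\zeta$. The likelihood has three kinds of factors.

- The factors $\Phi(\chi_i)$, $i\le M$, serve to make $\zeta$ close to $1$.
- *Bank* $j$ consists of the pairs $\Phi(\sqrt L(g_j+\xi_{jl}))$, $\Phi(\sqrt L(g_j-\xi_{jl}))$, with sites in the variables $g_j\pm\xi_{jl}$.
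- *Latch* $j$ consists of two copies of $\Phi(\sqrt\ell\,N_jy_j)$, with sites in the variable $N_jy_j$.

All arguments are linear in $\theta$, so this is an instance of (1). The test input is defined by $\langle x_*,\theta\rangle=N(s_1-s_2)$.

### 3.2 Proof Sketch of Theorem 1

Integrating out the variables $\xi_{jl}$ turns the sites of bank $j$ into a Gaussian factor in $g_j$. Denote its precision by $N_jA_j$. For a latch site put $\beta=N_j\tau$, and let $B_j$ be the sum of the two values of $\beta$. The latch is then a Gaussian factor in $y_j$ with precision $N_jB_j$. Define

$$
S_j=\Big(1+\frac c{A_j}+\frac c{B_j}\Big)^{-1},\qquad
J_0=-3K,\quad J_1=K(4S_0+4S_2-3),\quad J_2=K(4S_1-3), \tag{3}
$$

with $S_j=0$ if $A_jB_j=0$. Once $\zeta\approx1$, the means of $s_j$ and $I_j$ are close to $S_j$ and $J_j$.

Suppose the input $J_j$ drops rapidly from a large positive value. The bank ought to stop $y_j$ near $1$, but its precision grows too slowly. Instead $y_j$ reaches $0$ and is caught by the latch. When the bank finally stiffens, the outdated precision of the latch still holds $y_j$ at $0$, so the bank pushes $s_j$ to $1$. This raises the input of unit $j^+$ and resets that unit. When the latch decays, that input drops rapidly and the process repeats. Units 1 and 2 trigger each other in this way, and unit 0 starts them.

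Call a bank *full* if all its precisions are at least $L/20$. Call a latch *discharged* if both values of $\beta$ are at most $1/2$. A unit is

- *on* if its bank is full and $B_j\ge c/\eta$;
- *spent* if its bank is full and its latch is discharged;
- *armed* if all its bank precisions are at most $3$ and its latch is discharged.

Condition $\mathcal H_j$ holds at the start of a sweep if weight at least $\log(2/\eta)$ has elapsed, unit $j$ is on, unit $j^+$ is armed, and the remaining unit is spent. There is a constant $P_0$ such that the next two lemmas hold for every schedule of infinite weight.

**Lemma 2.** *From $\mathcal H_j$, the algorithm reaches $\mathcal H_{j^+}$ within weight $P_0$.*

**Lemma 3.** *From its initialization, the algorithm reaches $\mathcal H_0$ within weight $P_0$.*

Thus $\mathcal H_1$ and $\mathcal H_2$ alternate forever, and they give opposite predictions. Section 5 contains the complete proof.

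## 4 Conclusions

We have shown that no rule for choosing the damping and the order of each sweep makes EP converge on all probit classification problems. This is a worst-case statement. The data set produced by the proof is extremely large, so the result does not conflict with the good behavior seen in practice. It remains open how small such an example can be. Our proof also does not cover warm starts, site-dependent step sizes, or sampling sites with replacement.

## References

[1] T. Minka, "Expectation propagation for approximate Bayesian inference," *UAI*, 2001.

[2] M. Opper and O. Winther, "Gaussian processes for classification: Mean-field algorithms," *Neural Computation*, 2000.

[3] M. Kuss and C. E. Rasmussen, "Assessing approximate inference for binary Gaussian process classification," *JMLR*, 2005.

[4] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*, MIT Press, 2006.

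[5] T. Minka and J. Lafferty, "Expectation-propagation for the generative aspect model," *UAI*, 2002.

[6] T. Heskes and O. Zoeter, "Expectation propagation for approximate inference in dynamic Bayesian networks," *UAI*, 2002.

[7] M. van Gerven, B. Cseke, F. de Lange and T. Heskes, "Efficient Bayesian multivariate fMRI analysis using a sparsifying spatio-temporal prior," *NeuroImage*, 2010.

[8] M. Opper and O. Winther, "Expectation consistent approximate inference," *JMLR*, 2005.

[9] M. Seeger and H. Nickisch, "Fast convergent algorithms for expectation propagation approximate Bayesian inference," *AISTATS*, 2011.

[10] G. Dehaene and S. Barthelmé, "Expectation propagation in the large-data limit," *JRSS B*, 2018.

[11] P. Jylänki, J. Vanhatalo and A. Vehtari, "Robust Gaussian process regression with a Student-t likelihood," *JMLR*, 2011.

[12] Y. Watanabe, "Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points," arXiv:2611.29381, 2026.

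[13] J. P. Cunningham, P. Hennig and S. Lacoste-Julien, "Gaussian probabilities and expectation propagation," arXiv:1111.6832, 2011.

[14] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Ann. Math. Statist.*, 1953.

## 5 Proof of Theorem 1

Any finite part of a schedule can be continued by undamped sweeps, so we may assume that the total weight is infinite. By Lemmas 2 and 3, every run of weight at least $P=4P_0$ contains sweeps that start in $\mathcal H_1$ and in $\mathcal H_2$.

By Lemma 4 below, the mean of $s_1-s_2$ is at least $0.9$ in $\mathcal H_1$ and at most $-0.9$ in $\mathcal H_2$. Site precisions are nonnegative, so the variance of $N(s_1-s_2)$ is at most its prior variance $2N/c\le N$. The two predictions are therefore at least $\Phi(0.9N/\sqrt{1+N})$ and at most $\Phi(-0.9N/\sqrt{1+N})$. This proves (a).

Suppose (b) fails for every $\Delta>0$. By compactness, states reachable at the ends of sweeps accumulate at a fixed point. Continue from such a state with $\lceil P\rceil$ undamped parallel sweeps. The update map is continuous, so the predictions in these sweeps can be made arbitrarily close to one another. This contradicts (a). ∎

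In the rest of the proof, an *instant* is a state before or after a block update. The phrase *after weight $W$* refers to the first sweep boundary at which the intervening complete sweeps have weight at least $W$. Their weight is then at most $W+1$.

### 5.1 Proof of Lemma 1

For a standard normal $Z$, we have $R+zw=R\,\mathbb E[(z+Z)^2\mid Z>-z]>0$. As $z\to-\infty$, the Mills ratio expansion $R=|z|+|z|^{-1}-2|z|^{-3}+O(|z|^{-5})$ gives $1-w\sim z^{-2}$ and $R+zw\sim2/|z|$. As $z\to+\infty$, $R$ has Gaussian decay and $w\sim zR$.

Put $\omega=w/(1-w)$. By continuity, one constant $C_0$ bounds

$$
\frac{(R+zw)^2}{w(1-w)},\qquad \frac{\omega}{1+z_-^2},\qquad z_+^2\,\omega,\qquad z_-^2(1-w).
$$

The denominator in (2) is at least $1/L_i$ and at least $(1-w)(v+1/L_i)$. Hence $\hat\tau\le L_i$, $\hat\nu^2\le C_0\hat\tau$ and $\hat\tau\le\omega/(v+1/L_i)$. The remaining claims follow from the last inequality. ∎

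### 5.2 Conditioning on $\zeta$

Let $M\to\infty$ with the other parameters fixed. All errors in this subsection are uniform over admissible sites.

After their own variables are integrated out, the units contribute a factor $\exp(h\zeta-\Lambda\zeta^2/2)$, where $\Lambda\ge0$ and $(h,\Lambda)$ is bounded independently of $M$. Without this factor, the $\chi_i$ are independent, with bounded means and variances at most $1$. Thus $\operatorname{Var}\zeta$ and $\operatorname{Cov}(\chi_i,\zeta)$ are $O(1/M)$. The factor therefore changes the means and variances of $\chi_i$ and $\zeta$ by $O(1/M)$. This has two consequences.

First, the cavity of $\chi_i$ tends to $\mathcal N(0,1)$. Its proposal is $(\nu^\natural,\tau^\natural)+o(1)$, where $\nu^\natural/(1+\tau^\natural)=1/\sqrt\pi$. Its site is therefore $t(\nu^\natural,\tau^\natural)+o(1)$, with $t=1-\prod(1-\alpha_n)$ taken over its past updates. Since $\sqrt\pi\,t\nu^\natural/(1+t\tau^\natural)\in[t,1]$, the mean $\bar\zeta=\mathbb E_q\zeta$ satisfies

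$$
1-e^{-W}-\eta/2\ \le\ \bar\zeta\ \le\ 1+\eta/2 \tag{4}
$$

for large $M$, where $W$ is the weight of the completed sweeps.

Second, the cavity of a bank or latch site differs by $o(1)$ from its cavity conditional on $\zeta=\bar\zeta$. The conditional cavities range over a compact subset of $\mathbb R\times(0,\infty)$. So the true value of $\hat\tau$ is $1+o(1)$ times its conditional value. We compute conditionally from now on. Each bound in Lemmas 5 and 6 leaves room for this factor.

### 5.3 Derivation of the Means

Integrating out $\xi$ from a bank pair with sites $(\nu,\tau)$ and $(\nu',\tau')$ gives $\exp(Ug-Tg^2/2)$, where

$$
T=\min_t\{t^2+\tau(1+t)^2+\tau'(1-t)^2\},\qquad U=\nu(1+t_*)+\nu'(1-t_*),
$$

and $t_*\in(-1,1)$ is the minimizer. The function $T$ is nondecreasing and concave in $(\tau,\tau')$, and

$$
2\min(\tau,\tau')\le T\le\min\{\tau+\tau',\ 1+4\min(\tau,\tau')\},\qquad 0\le U\le\sqrt{2C_0T}.
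$$

Thus $A_j=N_j^{-1}\sum T$, summed over the pairs of bank $j$. Put $a_j=N_j^{-1}\sum U$, and let $b_j$ be the sum of the two values of $\nu$ in latch $j$. Then

$$
A_j\le8000Kc,\qquad a_j^2\le2C_0\varepsilon A_j,\qquad b_j^2\le2C_0B_j/N_j. \tag{5}
$$

A full bank has $A_j\ge400Kc$. Conditional on $\zeta$, the negative log-density of $(y_j,s_j)_{j=0}^2$ under $q$ is, up to a constant,

$$
\sum_jN_j\Big[\tfrac12(y_j-I_j)^2+\tfrac c2s_j^2+\tfrac12A_jg_j^2-a_jg_j+\tfrac12B_jy_j^2-b_jy_j\Big]. \tag{6}
$$

From here on, $s_j,y_j,g_j,I_j$ denote means given $\zeta=\bar\zeta$. These equal the means under $q$. Let $y_j^\circ$ and $1/(N_jp_j)$ be the conditional mean and variance of the variable $y_j$ when both sites of latch $j$ are removed. We drop the unit index when it is clear, and put

$$
\kappa=\frac1{1+B}+\frac1c,\qquad \tilde A=\frac{Ac}{A+c}.
$$

**Lemma 4.** *For all admissible sites and $\bar\zeta\in[-\eta,1+\eta]$, each unit satisfies $1/2\le p\le2c$ and*

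$$
s=\bar\zeta S\pm\eta,\qquad
(1+\kappa A)g=\bar\zeta\Big(\frac J{1+B}-1\Big)\pm\eta,\qquad
y^\circ=\bar\zeta\,\frac{J+\tilde A}{1+\tilde A}\pm\eta. \tag{7}
$$

*Proof.* Put $e_j=4K(N_{j^+}/N_j)(y_{j^+}-I_{j^+})/c$, and note that $N_{j^+}\le N_j$. The stationarity equations of (6) are

$$
(1+B)y=I+b+a-Ag,\qquad s=e+(a-Ag)/c .
$$

With $\vartheta=(1+c/A+c/(1+B))^{-1}$, they give

$$
y=\frac{I+\tilde A(\bar\zeta-e)+b+ac/(A+c)}{1+\tilde A+B},\qquad
(1+\kappa A)g=\frac{I+b}{1+B}+e-\bar\zeta+\kappa a,
$$

$$
s=e+\vartheta\Big(\bar\zeta-e-\frac{I+b}{1+B}\Big)+\frac a{c(1+\kappa A)} .
$$

By (5), both $a$ and $b/(1+B)$ are at most a number $\delta\le1$ that can be made arbitrarily small through $\varepsilon$ and $N$. Since $\vartheta\le\min\{1,(1+B)/c\}$,

$$
|y|\le|I|+|e|+4,\qquad |s-\vartheta\bar\zeta|\le|e|+|I|/c+2\delta .
$$

Let $Z=\max\{1,\max_j|s_j|\}$ and $E=\max_j|e_j|$. Then $|I_j|\le14KZ$, so

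$$
E\le\frac{4K}c(28KZ+E+4),\qquad Z\le4+E+\frac{14KZ}c .
$$

For large $c$, these inequalities give $Z\le5$ and $E=O(K^2/c)$.

The function $S$ is $(1/c)$-Lipschitz in each of $A$ and $B$, so $|\vartheta-S|\le1/c$. Hence $s_j-\bar\zeta S_j$, and then $I_j-\bar\zeta J_j$, can be made arbitrarily small. This proves the first two formulas in (7). For the third, apply the same argument with latch $j$ set to zero, which does not change $J_j$.

The conditional prior variance of $y_j$ is at most $(1+32K^2/c)/N_j$, so $p\ge1/2$. The number $N_jp_j$ is the minimum of the Hessian form of (6), without latch $j$, over directions whose $y_j$-component is $1$. Taking the $s_j$-component to be $-1$ and the rest to be $0$ gives $p\le1+c+16K^2\le2c$. ∎

Since $-3K\le J\le5K$, we always have $-4K\le g\le6K$ and $|y^\circ|\le6K$.

After weight $\log(2/\eta)$, (4) gives $|\bar\zeta-1|\le\eta$ at all later instants. Then (7) holds with $\bar\zeta$ replaced by $1$ and $\eta$ by $0.01$, which yields the following rules.

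- **(R1)** If $J\le0.9$, then $g<0$.
- **(R2)** If $B\ge c/\eta$, then $g\le-0.9/(1+16000K)\le-\eta$.
- **(R3)** If the bank is full or $J\ge0.8$, then $y^\circ\ge1/2$.
- **(R4)** If $J\le-4$ and $A\le1$, then $y^\circ\le-1$.
- **(R5)** If $J\ge-5$, then $g\ge-7$.

### 5.4 Bounds on the Proposals

Primes denote the parameters of a site's partner, which is the other site of its bank pair or latch. Put $C_1=32C_0^3$.

**Lemma 5.** *With $\lambda=1+\tau'$, the proposal of a bank site satisfies:*

1. *$\hat\tau\ge\frac32\min\{\lambda,L/20\}$ if $g\le0$;*
2. *$\hat\tau\le C_1\lambda(1+\lambda g_-^2)$;*
3. *$\hat\tau\le1+C_1/g^2$ if $g>0$;*
4. *$\hat\tau\ge(1-\eta^2)L$ if $g\le-\eta$ and $\tau'\ge\eta^2L$.*

*Proof.* The conditional variance of the variable $g_j$ is $O(1/N)$. Removing one site changes $T$ and $U$ for one pair by amounts bounded independently of $N$, so it moves the mean $g$ by $O(1/N)$. The cavity therefore has

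$$
\mu=g+\frac{\tau'g-\nu'}{\lambda}+O(1/N),\qquad v=\frac1\lambda+O(1/N),
$$

uniformly in $N_0\ge N$. The triple $(g,\nu',\tau')$ lies in a compact set that does not depend on $N$. It thus suffices to prove the bounds, with room to spare, when the error terms are dropped.

1. Here $\mu\le0$, so $w\ge2/\pi$. The proposal increases with $w$ and $\lambda$, and $(2/\pi)/(1/20+1-2/\pi)>1.53$.
2. We have $\mu_-\le2g_-+\sqrt{C_0/\lambda}$. Lemma 1 gives $\hat\tau\le8C_0^2\lambda(1+\lambda g_-^2)$.
3. If $\lambda\ge4C_0/g^2$, then $\mu\ge g/2$ and $\hat\tau\le4C_0/g^2$. Otherwise the preceding bound gives $\hat\tau\le32C_0^3/g^2$.
4. Here $z\le-\eta^2\sqrt{L/2}$ and $\hat\tau/L\ge w/(1+(1-w)/\eta^2)$. The right side tends to $1$ as $\varepsilon\to0$. ∎

**Lemma 6.** *The proposal of a site in latch $j$ satisfies:*

1. *$\hat\tau\ge\psi(\tau'):=\frac14\tau'\,w\big(\sqrt{C_0}+12cK/\sqrt{\tau'}\big)$ if $\tau'>0$;*
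2. *for each fixed $t>0$, $\hat\tau$ is at least a positive constant depending only on $t$ whenever $y^\circ\le-t$;*
3. *if $y^\circ\ge1/2$, then $N_j\hat\tau\le\beta'/2+\eta$, and if also $\beta'\le5c$, then $N_j\hat\tau\le\eta$.*

*Proof.* The cavity has precision $\lambda=\tau'+p/N_j\le2\ell$ and mean $\mu=(\nu'+py^\circ)/\lambda$. Hence

$$
z=\frac{\nu'+py^\circ}{\sqrt{\lambda(1+\lambda/\ell)}},\qquad
\hat\tau=\frac{\lambda w}{\lambda/\ell+1-w}\ \ge\ \frac{\tau'w}3 .
$$

1. Use $\nu'\le\sqrt{C_0\tau'}$ and $|py^\circ|\le12cK$.
2. If $\nu'\ge t/4$, then $\tau'\ge t^2/(16C_0)$ and $z\le\sqrt{C_0}$, which suffices. Otherwise $z\le-t/(4\sqrt{3\lambda})$. Then $w\ge1/2$ and $1-w\le48C_0\lambda/t^2$, so $\hat\tau\ge\frac12(1/\ell+48C_0/t^2)^{-1}$.
3. Here $\mu\ge1/(4\lambda)$, so $\hat\tau\le16C_0\lambda^2\le32C_0(\tau'^2+4c^2/N_j^2)$. Both claims follow for large $N$, since $\tau'\le\ell=1/(100C_0)$. ∎

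### 5.5 Dynamics of One Unit

Let $X$ be one plus the largest precision in the unit's bank, so that $A\le2\varepsilon X$. Put $G=6\sqrt{C_1}+3$. In the next lemma, a hypothesis on $g$, $y^\circ$ or $J$ is assumed at every instant of the period considered.

**Lemma 7.**

*(a) If $g\le0$, a full bank stays full, and any bank is full after weight $L/10$.*

*(b) If $g\le-\eta$, then $A$ never falls more than $\eta c$ below an earlier value.*

*(c) Let $g\ge-\gamma$ with $\gamma\ge1$, and let $X\le\bar X$ at the start of a sweep. Throughout that sweep, $X$ is bounded by a function of $\bar X$ and $\gamma$ alone. Moreover, $X\le2\bar X$ throughout any sweeps, beginning with that one, of total weight at most $1/(8C_1\gamma^2\bar X)$.*

*(d) Suppose both latch precisions are at least $\tau_*>0$ at the start of a sweep. If $N_j$ is large enough given $K,c,\tau_*,W$, then $B\ge c/\eta$ throughout the following sweeps of total weight at most $W$.*

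*(e) If $y^\circ\ge1/2$, both values of $\beta$ are at most $4$ after weight $4\log N_j$. Once both are at most $5c$, every update multiplies $(\beta-\eta)_+$ by at most $1-\alpha_n$. In particular, the latch is then discharged after weight $\log(20c)$, and a discharged latch stays discharged.*

*(f) Let $\bar X\ge1$ and $t>0$ depend only on $K$. Suppose $X\le\bar X$ at the start of a sweep, and $y^\circ\le-t$ for as long as $A$ stays at most $1$. Then, within weight $2$ and with $A\le1$ throughout, a sweep ends with both latch precisions at least some $\tau_*>0$ depending only on $K$.*

*(g) Let $|\bar\zeta-1|\le\eta$ and $J\ge G$. An armed unit stays armed. A unit with a discharged latch becomes armed within weight $2\log L+2$.*

*Proof.* (a) For a pair, put $\varrho=\min\{\tau,\tau',L/20\}$. By Lemma 5(1), every proposal is at least $\varrho+1/2$. So $\varrho$ never decreases, and a sweep raises it to at least $\min\{L/20,\varrho+\alpha_n/2\}$.

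(b) Consider a pair at the earlier instant. If its smaller precision is below $\eta^2L$, then $T\le1+4\eta^2L\le5\eta^2L$. Otherwise Lemma 5(4) shows that $\min\{\tau,(1-\eta^2)L\}$ never decreases, for either site. Both precisions then keep at least a fraction $1-\eta^2$ of their earlier values. By concavity, $T$ loses at most $2\eta^2L$. Summing over pairs, $A$ loses at most $5\eta^2\varepsilon L\le\eta c$.

(c) By Lemma 5(2), an update increases $\tau$ by at most $2\alpha_nC_1\gamma^2(1+\tau')^2$. A pair receives only two updates in a sweep, which gives the first claim. While $X\le2\bar X$, each site gains at most $8\alpha_nC_1\gamma^2\bar X^2$ per sweep, which gives the second.

(d) The function $\psi$ is positive and increasing, with $\psi(\tau)\le\tau$. By Lemma 6(1), an update leaves the smaller latch precision $\varrho$ at least $\max\{(1-\alpha_n)\varrho,\psi(\varrho)\}$. At most $2W$ sweeps have $\alpha_n>1/2$. Over the others, $\prod(1-\alpha_n)^2\ge e^{-4W}$. Hence $\varrho$ stays above the value obtained from $\tau_*$ by applying $\varrho\mapsto\psi(\psi(e^{-4W}\varrho))$ a total of $\lceil2W\rceil+1$ times. This value is positive and independent of $N_j$, and $B\ge2N_j\varrho$.

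(e) By Lemma 6(3), a sweep multiplies the larger $\beta$ by at most $1-\alpha_n/4$ if it starts at $4$ or more. Initially $\beta\le N_j$. Once both values are at most $5c$, every proposed $\beta$ is at most $\eta$.

(f) Put $W_1=1/(8C_1(4K)^2\bar X)$ and run until the weight first reaches $W_1$. Apply (c) with $\gamma=4K$, first to all sweeps but the last and then to the last. This bounds $X$ by a function of $K$, so $A\le1$ for small $\varepsilon$. By Lemma 6(2), both latch precisions end at least $1-e^{-W_1}$ times a positive constant depending on $t$.

(g) The latch stays discharged by (R3) and (e). Thus $B\le1$, and (7) gives $(1+2A)g\ge3\sqrt{C_1}$. If $A\le1$, then $g\ge\sqrt{C_1}$, and all bank proposals are at most $2$ by Lemma 5(3). An armed unit has $A\le6\varepsilon$, so it stays armed.

In general, $A\le8000Kc$ bounds all proposals by a constant $\tau^\dagger$ depending only on $K$ and $c$. After weight $\log L$, all bank precisions are at most $\tau^\dagger+1$ and remain so. For small $\varepsilon$, this keeps $A\le1$. After a further weight $\log L$, all bank precisions are at most $3$. ∎

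### 5.6 Proof of Lemma 2

Put $k=j^+$. The two units other than $k$ are $0$ and $k^+$. One of them is $j$, and the other is spent. Since $J_0=-3K$, bank 0 stays full forever, by (R1) and Lemma 7(a). If unit 0 is spent, it stays spent, by (R3) and Lemma 7(e).

**Step 1: the input of unit $k$ drops.** As long as $A_k\le1$, we have $S_k\le1/c$ and hence $J_{k^+}<0$. During this time both other banks stay full, the spent unit stays spent, and $y_j^\circ\ge1/2$. Since $c/A_j\le1/(400K)$, equation (3) gives

$$
J_k=K\,\frac{B_j-3c}{B_j+c}\pm0.02 . \tag{8}
$$

Let $n_1$ and $n_2$ be the sweeps whose updates first make $J_k<G$ and $J_k<-5$, respectively. For now we allow either index to be infinite.

Unit $k$ is armed up to and including the first instant with $J_k<G$, by Lemma 7(g). At that instant, (8) gives

$$
B_j\le B^*:=c\,\frac{3K+G+1}{K-G-1}\le4c .
$$

We claim that $X_k\le\bar X_2$ through the end of sweep $n_2$, for some $\bar X_2$ depending only on $K$. For small $\varepsilon$, this keeps $A_k\le1$. During sweep $n_1$, the claim follows from Lemma 7(c) with $\gamma=4K$.

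If $n_2>n_1$, then (R5) allows $\gamma=7$ in sweep $n_1$. So $X_k\le\bar X_1$ at the end of that sweep, where $\bar X_1$ is *universal*. Now let $n_1<n\le n_2$, and assume the claim up to the start of sweep $n$. Let $W$ be the weight of the sweeps strictly between $n_1$ and $n$. At the start of sweep $n$ we still have $J_k\ge-5$, so (8) and Lemma 7(e) give

$$
c\,\frac{3K-6}{K+6}\ \le\ B_j\ \le\ 2\eta+e^{-W}B^* .
$$

Thus $W\le C/K$ for a universal constant $C$. Choose $K$ so that $C/K\le1/(8C_1\cdot49\bar X_1)$. Lemma 7(c) with $\gamma=7$ then gives $X_k\le2\bar X_1$ at the start of sweep $n$. Applied with $\gamma=4K$, it bounds $X_k$ throughout sweep $n$ by a function of $K$ that does not depend on $n$. This proves the claim by induction.

In particular, (8) remains valid. By Lemma 7(e), sweep $n_2$ ends within weight $4\log N_0+1$ of the start, because $B_j\le8$ forces $J_k<-5$.

**Step 2: latch $k$ is charged.** After the first instant with $J_k<-5$, and while $A_k\le1$, Lemma 7(e) lets $B_j$ increase by at most $2\eta$. So (8) gives $J_k\le-4$, and (R4) gives $y_k^\circ\le-1$.

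Apply Lemma 7(f) from the end of sweep $n_2$. Within weight $2$, both precisions of latch $k$ are at least some $\tau_*$ depending only on $K$. At this point units $0$ and $k^+$ still have full banks, and all their values of $\beta$ are at most $5c$.

Choose $N$ by Lemma 7(d) so that $B_k\ge c/\eta$ throughout the following sweeps of total weight at most $L$. The last two steps take place within this period.

**Step 3: unit $k$ turns on, and latch $k^+$ is not recharged.** By (R2), $g_k\le-\eta$. Lemma 7(b) and $B_k\ge c/\eta$ show that $S_k$ never falls more than $2\eta$ below an earlier value. If $k=2$, then unit 0 is spent and $0\le S_0\le1/c$. In either case, $J_{k^+}$ never falls more than $0.1$ below an earlier value.

Until $J_{k^+}$ first exceeds $0.9$, bank $k^+$ stays full by (R1). From then on, $J_{k^+}\ge0.8$. So (R3) gives $y^\circ_{k^+}\ge1/2$ at every instant of the period.

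After weight $L/10\ge\log(20c)$, Lemma 7(a) and (e) show that unit $k$ is on and that latches $0$ and $k^+$ are discharged. In particular, unit 0 is spent.

**Step 4: unit $k^+$ is armed.** Now $J_{k^+}\ge0.9K\ge G$, so Lemma 7(g) arms unit $k^+$. Steps 3 and 4 use weight at most $L/10+2\log L+3\le L$. Hence $\mathcal H_k$ holds within total weight $4\log N_0+L+3$. ∎

### 5.7 Proof of Lemma 3

Initially $X_0=1$. Put $W_0=1/(8C_1(4K)^2)$. After weight $W_0$, two applications of Lemma 7(c) bound $X_0$ by a function of $K$. From then on, (4) and $\eta=K^{-3}$ give $\bar\zeta\ge W_0/4$. While $A_0\le1$, equation (7) yields

$$
y_0^\circ\le\bar\zeta\,\frac{1-3K}2+\eta\le-\frac{W_0}4 .
$$

By Lemma 7(f), within total weight $4$ both precisions of latch 0 are at least a positive constant depending only on $K$.

Put $W_2=10(L+4\log N)$, which does not depend on $N_0$. Choose $N_0$ by Lemma 7(d) so that $B_0\ge c/\eta$ throughout the following sweeps of total weight at most $W_2$. Whatever the states of units 1 and 2, the following events occur in succession. Each takes weight at most $L+4\log N$ and persists for the rest of this period.

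1. The elapsed weight reaches $\log(2/\eta)$, so (R1)–(R5) apply.
2. Bank 0 fills, by (R1) and Lemma 7(a). Unit 0 is now on, so $J_1\ge0.9K$.
3. Latch 1 is discharged, by (R3) and Lemma 7(e).
4. Unit 1 becomes armed, by Lemma 7(g). Hence $J_2<0$.
5. Bank 2 fills, by (R1) and Lemma 7(a).
6. Latch 2 is discharged, by (R3) and Lemma 7(e). Unit 2 is now spent.

Thus $\mathcal H_0$ holds within weight $W_2+4$. Taking $P_0=\max\{W_2+4,\ 4\log N_0+L+3\}$ completes the proofs of Lemmas 2 and 3. ∎
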